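\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\F}{\mathbb F_q}
\newcommand{\prob}{\mathbb P}
\newcommand{\ali}{\mathcal A}
\newcommand{\bob}{\mathcal B}

\begin{document}

\title{Perfect safety of shifted projections via a Latin square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deck is dealt at random among several agents, who must all learn the deal through public announcements. An eavesdropper, who holds no cards, should gain no probabilistic information about the owner of any single card. Fern\'andez-Duque showed that his {\em shifted projection protocol} achieves this when, for a prime power $q$ and some $d>0$, the deck has $q^{d+1}$ cards, one agent holds all but $q^d$ of them, and each of the others holds more than $q^{d-1}$.

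We give a short proof of this theorem for the same protocol and all of the same parameters. The announcements turn out to be an encryption of the deal by a Latin square. Every agent knows the key, while for the eavesdropper the key is uniformly distributed. Informativity and perfect safety both follow from this description.
\end{abstract}

\section{Introduction}

Suppose that the members of a team each hold part of a body of confidential data, and that their only means of pooling it is a channel to which an adversary is listening. A deck of cards provides a simple model. The cards are dealt in private, after which the agents take turns speaking in public. By the end each of them should know every hand, yet the eavesdropper, Eve, should be no better at guessing the owner of a given card than she was at the start.

The {\em shifted projection protocol} of Fern\'andez-Duque \cite{shifted} meets both demands for certain hand sizes, listed in Definition \ref{DefSuitable}. We will reprove this by showing that the protocol acts on each card as a one-time pad.

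\subsection{Comparison to known results}

The setting descends from the Russian cards problem \cite{russian}, in which two agents communicate and the eavesdropper also holds cards. For that problem, Swanson and Stinson \cite{swanson} defined perfect security and related it to combinatorial designs, while Cord\'on-Franco et al.\ \cite{geometric} gave a solution in which the cards are placed in a finite vector space. The version considered here, with many agents and an empty-handed eavesdropper, is due to Fern\'andez-Duque and Goranko \cite{sadi}. Their protocols keep Eve from being certain of the owner of any card. Perfect safety was then obtained in \cite[Theorem 6.1]{shifted}, and the proof there is the only earlier one that we know of.

That proof associates a deal with each non-vertical hyperplane and counts the resulting deals in which a given agent holds a given card. Two separate counts are made. For the first speaker, Alice, one counts the hyperplanes that miss a point. For any other agent, one builds a map from her announcement to a set of deals, using slopes and inverse projections, and verifies that it is well defined, injective and surjective.

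We keep two ideas from \cite{shifted}: a large enough hand determines the hyperplane, and the hyperplane determines the deal. Our new step is to extend the shifted projection, which is defined only on the hyperplane, to a permutation of the whole space, by a formula that is {\em symmetric in the point and the hyperplane}. Alice's hand is then treated like any other, and the symmetry replaces both counts. To see that the agents can decrypt, we fix the hyperplane and vary the point. To see that Eve learns nothing about a card, we fix the point and vary the hyperplane.

The link between Latin squares and perfect secrecy is Shannon's \cite{shannon}. The operation we use is also of a familiar kind: for $d=1$ it is, up to a sign, the group law that relates commutative semifields to relative difference sets (see the survey \cite{psz}). Our contribution is to recognize it in the protocol. No result from any of these works is assumed below.

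\subsection{Layout of the article}

Section \ref{SecExample} shows the idea on a deck of $25$ cards, and Section \ref{SecFormal} fixes the model. The proof consists of one lemma of linear algebra in Section \ref{SecGeo}, the description of the protocol as a cipher in Section \ref{SecProt}, which gives informativity, and the safety argument in Section \ref{SecSafe}. Section \ref{SecTypes} draws two consequences concerning hand sizes.

\section{A motivating example}\label{SecExample}

Let Alice, Bob and Cath hold $20$, $2$ and $3$ cards. Alice publicly labels the cards with the points of $\mathbb F_5^2$, so that the five she lacks form a line $y=ax-b$. We call $(a,b)$ the {\em key}. Bob and Cath can find it, since each holds at least two points of the line, and each announces the values of $x+a$ over the points $(x,y)$ in their hand. If, say, the key is $(2,4)$ and Bob holds $(0,1)$ and $(1,3)$, then he announces $\{2,3\}$ and Cath announces $\{0,1,4\}$.

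Eve may try out any of the $25$ keys. To find the owner of the card $(x,y)$ under the key $(a,b)$, she computes
\[(x+a,\ y+b-ax).\]
If the second coordinate is not zero, the card is off the line and belongs to Alice. If it is zero, the card belongs to whoever announced the first coordinate. Figure \ref{FigKeys} shows the results for the card $(1,3)$. Every point of the plane occurs exactly once, so that each agent owns the card under as many keys as that agent has cards. The general proof is this same observation.

\begin{figure}[ht]
\[
\begin{array}{c|ccccc}
 & a=0 & a=1 & a=2 & a=3 & a=4\\ \hline
b=0 & (1,3) & (2,2) & (3,1) & \clubsuit\,(4,0) & (0,4)\\
b=1 & (1,4) & (2,3) & (3,2) & (4,1) & \clubsuit\,(0,0)\\
b=2 & \clubsuit\,(1,0) & (2,4) & (3,3) & (4,2) & (0,1)\\
b=3 & (1,1) & \spadesuit\,(2,0) & (3,4) & (4,3) & (0,2)\\
b=4 & (1,2) & (2,1) & \spadesuit\,(3,0) & (4,4) & (0,3)
\end{array}
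\]
\caption{The card $(1,3)$ under each key. It is Bob's in the entries marked $\spadesuit$, Cath's in those marked $\clubsuit$, and Alice's in the other twenty.}\label{FigKeys}
\end{figure}

\section{Formalizing the problem}\label{SecFormal}

We work in the model of \cite{sadi,shifted}. The agents $\ali,\bob_1,\dots,\bob_m$ are numbered $0,1,\dots,m$, with Alice as agent $0$. A {\em distribution type} is a tuple $\tau=(\tau_0,\dots,\tau_m)$ of positive integers, whose sum $|\tau|$ is the size of the deck $\Omega$. A {\em deal} is a partition $H=(H_0,\dots,H_m)$ of $\Omega$ with $|H_k|=\tau_k$.

The agents speak in numerical order. A {\em protocol} specifies a set of permitted announcements for each turn, which may depend only on the speaker's hand and on what has been said so far. If $\rho$ is a sequence of announcements that the protocol permits under the deal $H$, then $(H,\rho)$ is an {\em execution} and $\rho$ is a {\em run}. The execution is {\em terminal} if no further announcement is permitted. The deal is drawn uniformly at random, and each speaker draws uniformly from her permitted announcements.

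\begin{definition}
A protocol with no infinite executions is
\begin{enumerate}
\item {\em informative} if, whenever $(H,\rho)$ is a terminal execution and $(H',\rho)$ is an execution with $H'_k=H_k$ for some $k$, we have $H'=H$;
\item {\em perfectly safe} if, for every run $\rho$, card $c$ and agent $k$,
\[\prob(c\in H_k\mid\rho)=\frac{\tau_k}{|\tau|}.\]
\end{enumerate}
\end{definition}

Here we condition on the event that the announcements begin with $\rho$. Note that $\tau_k/|\tau|$ is the probability that $c\in H_k$ before anyone has spoken.

\section{Geometric preliminaries}\label{SecGeo}

Fix a prime power $q$ and an integer $d>0$. Put $G=\F^d\times\F$ and $D=\F^d\times\{0\}$. The {\em transversal hyperplanes} of $G$ are the sets
\[V_g=\{(x,y)\in G: y=a\cdot x-b\},\qquad g=(a,b)\in G,\]
where $a\cdot x=\sum_i a_ix_i$. Each has $q^d$ points, and $a$ is called the {\em slope} of $V_g$. Define an operation on $G$ by
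\begin{equation}\label{EqOp}
(x,y)\oplus(a,b)=(x+a,\ y+b-a\cdot x),
\end{equation}
and write $S\oplus g=\{p\oplus g:p\in S\}$.

\begin{lemma}\label{LemGeo}
\mbox{}
\begin{enumerate}
\item The table of $\oplus$ is a Latin square: $p\mapsto p\oplus g$ permutes $G$ for each $g$, and $g\mapsto p\oplus g$ permutes $G$ for each $p$.
\item $p\in V_g$ if and only if $p\oplus g\in D$.
\item If $g\neq g'$, then $|V_g\cap V_{g'}|\leq q^{d-1}$. In particular, $V_g\neq V_{g'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $(a,b)$, the right-hand side of \eqref{EqOp} determines first $x$ and then $y$, so $p\mapsto p\oplus g$ is a permutation. Since $p\oplus g=g\oplus p$, so is $g\mapsto p\oplus g$. The second claim restates the equation of $V_g$. For the third, the common points of $V_{(a,b)}$ and $V_{(a',b')}$ correspond to the solutions $x$ of $(a-a')\cdot x=b-b'$. There are $q^{d-1}$ of these if $a\neq a'$, and none if $a=a'$ and $b\neq b'$.
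\end{proof}

\section{The shifted projection protocol}\label{SecProt}

The next two definitions are those of \cite[Section 6]{shifted}.\footnote{We correct evident misprints in the arXiv text, which has $p^{d-1}$ for $q^{d-1}$, and $d$ for $d+1$ in the size of the deck and the codomain of $f$. That $f$ is a bijection is used throughout the proofs there.}

\begin{definition}\label{DefSuitable}
The parameters $(m,q,d,\tau)$ are {\em suitable} if $m>1$, $q>m$ is a prime power, $d>0$, and
\[|\tau|=q^{d+1},\qquad \tau_0=q^{d+1}-q^d,\qquad \tau_k>q^{d-1}\ \text{ for }1\leq k\leq m.\]
\end{definition}

\begin{definition}\label{DefProt}
For suitable parameters, the {\em shifted projection protocol} has two stages.
\begin{enumerate}
\item Alice announces a bijection $f\colon\Omega\to G$ such that $G\setminus f[H_0]$ is a transversal hyperplane $V_g$. We call $g=(a,b)$ the {\em key}.
\item For $k=1,\dots,m$, agent $\bob_k$ announces $X_k=\{x+a:(x,y)\in f[H_k]\}$.
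\end{enumerate}
\end{definition}

For this to be a protocol, $\bob_k$ must be able to compute $a$. In fact,
\begin{equation}\label{EqKnows}
\text{$f$ and any one hand $H_k$ determine the key.}
\end{equation}
For $k=0$ this holds because $V_g=G\setminus f[H_0]$. For $k>0$, the set $f[H_k]$ lies in $V_g$ and has more than $q^{d-1}$ points, so by Lemma \ref{LemGeo}(3) it lies in no other transversal hyperplane. Thus $\bob_k$ may be instructed to use the slope of the transversal hyperplane containing $f[H_k]$. (If there is none, which never happens in an execution, she has no permitted announcement.) The terminal executions are those with a {\em complete} run $\rho=(f,X_1,\dots,X_m)$.

\begin{theorem}[Fern\'andez-Duque \cite{shifted}]\label{TheoMain}
For all suitable parameters, the protocol of Definition \ref{DefProt} is both informative and perfectly safe.
\end{theorem}

From now until the end of Section \ref{SecSafe}, fix suitable parameters and a complete run $\rho=(f,X_1,\dots,X_m)$. Define the publicly known sets
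\[Y_0=G\setminus D,\qquad Y_k=X_k\times\{0\}\quad(1\leq k\leq m).\]
They are the encryptions of the hands, in the following sense.

\begin{lemma}\label{LemCipher}
Let $H$ be a deal and $g\in G$. Then $(H,\rho)$ is an execution with key $g$ if and only if
\begin{equation}\label{EqCipher}
f[H_k]\oplus g=Y_k\qquad\text{for all }k=0,\dots,m.
\end{equation}
\end{lemma}

\begin{proof}
Write $g=(a,b)$. By Lemma \ref{LemGeo}, the permutation $p\mapsto p\oplus g$ carries $V_g$ onto $D$. Hence the equation for $k=0$ says that $f[H_0]=G\setminus V_g$, that is, that Alice may announce $f$ and the key is $g$. When this holds, each $(x,y)\in f[H_k]$ with $k>0$ lies on $V_g$ and is sent to $(x+a,0)$. So the equation for $k>0$ says that $\bob_k$ announces $X_k$.
\end{proof}

Informativity follows at once. If $(H,\rho)$ and $(H',\rho)$ are executions with a hand in common, then they have the same key $g$ by \eqref{EqKnows}. Since $c\mapsto f(c)\oplus g$ is injective, \eqref{EqCipher} gives $H=H'$.

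\section{Perfect safety of the protocol}\label{SecSafe}

\begin{proof}[Proof of Theorem \ref{TheoMain}]
Only safety remains. For every $g\in G$, the map $c\mapsto f(c)\oplus g$ is a bijection from $\Omega$ to $G$. As $\rho$ arises from some deal, \eqref{EqCipher} shows that $(Y_0,\dots,Y_m)$ is a partition of $G$ with $|Y_k|=\tau_k$. Consequently, for {\em every} $g\in G$ exactly one deal satisfies \eqref{EqCipher}, namely the preimage of this partition:
\[H_k=\{c\in\Omega:f(c)\oplus g\in Y_k\}.\]
By Lemma \ref{LemCipher}, there is therefore exactly one execution with run $\rho$ for each key.

These executions are equally likely. Indeed, the deal is uniform, Alice has $|G|\,\tau_0!\,(q^d)!$ choices of $f$ whatever her hand, and the other announcements are forced. So, conditional on $\rho$, the key $g$ is uniform on $G$. By Lemma \ref{LemGeo}(1), $f(c)\oplus g$ is then also uniform on $G$ for each card $c$, and
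\[\prob(c\in H_k\mid\rho)=\prob\big(f(c)\oplus g\in Y_k\mid\rho\big)=\frac{|Y_k|}{|G|}=\frac{\tau_k}{|\tau|}.\]
For an incomplete run, the same value is obtained by averaging over its completions.
\end{proof}

\section{Finding distribution types}\label{SecTypes}

Although the proof is finished, we record two consequences. The first is \cite[Corollary 8.1]{shifted}, with essentially its original derivation.

\begin{corollary}
For each $m>1$ there are infinitely many $s$ such that some type $(\tau_0,\dots,\tau_m)$, with $s<\tau_k<4m^2s$ for all $k$, has an informative and perfectly safe protocol.
\end{corollary}

\begin{proof}
Let $q$ be the power of $2$ in $(m,2m]$, let $d\geq2$ and put $s=q^{d-1}\geq q$. Since $m(s+1)\leq(q-1)(s+1)<qs$, we can divide $q^d=qs$ cards into $m$ hands of more than $s$ cards each. Giving Alice $q(q-1)s$ further cards yields suitable parameters, and every hand is smaller than the deck, which has $q^2s\leq4m^2s$ cards.
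\end{proof}

The second comes from noticing that the field served only to provide Lemma \ref{LemGeo}. Other Latin squares give other protocols.

\begin{proposition}
Let $(G,+)$ be a finite abelian group, and let $D\subset G$ satisfy $|D\cap(D+g)|\leq\lambda$ for all $g\neq0$. Every distribution type with $|\tau|=|G|$, $\tau_0=|G|-|D|$ and $\tau_k>\lambda$ for $1\leq k\leq m$ has an informative and perfectly safe protocol.
\end{proposition}

\begin{proof}
Put $V_g=D-g$. Lemma \ref{LemGeo} holds with $+$ for $\oplus$ and $\lambda$ for $q^{d-1}$, and so \eqref{EqKnows} holds as well. Let Alice choose $f$ as before, and let $\bob_k$ announce $Y_k=f[H_k]+g$. With $Y_0=G\setminus D$, Lemma \ref{LemCipher} is now the definition of the protocol. The arguments for informativity and safety apply unchanged, with $|G|\,\tau_0!\,|D|!$ choices for Alice.
\end{proof}

For instance, the differences between distinct elements of $D=\{0,1,4,6\}$ are $\pm1,\dots,\pm6$, each occurring once. We may thus take $G=\mathbb Z/n\mathbb Z$ and $\lambda=1$ for any $n\geq13$, and obtain an informative and perfectly safe protocol for the type $(n-4,2,2)$.

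\section{Concluding remarks}

We have seen that the shifted projection protocol publishes the deal in encrypted form, and that its two properties correspond to the two directions in which a Latin square can be read. This view also shows the limits of the argument. A single key encrypts all the cards, so the proof protects each card separately and gives no such guarantee for the joint ownership of several. It also relies on Eve holding no cards, since otherwise she might be able to discard some keys. Extensions in both directions were proposed in \cite{shifted}, and we do not address them here.

\end{document}
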